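# The Price of a Prediction in Model Ensembling for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Globus-Harris, Gupta, Kearns and Roth showed how to ensemble models whose predictions are the coefficients of a $d$-dimensional linear objective. Their methods make a model *self-consistent*, meaning unbiased conditional on each coordinate of the action it induces. The resulting model solves the downstream optimization problem many times to make a single prediction. We determine, up to a constant factor, how many solver calls are necessary. At accuracy $\alpha$ the answer is

$$\Theta\!\left(d\log\left(1+\frac{1}{d\alpha^2}\right)\right),$$

both for making a given model self-consistent while keeping its payoff (the white box setting) and for matching the payoff of a given policy (the black box setting). The lower bounds hold with one constituent, noiseless labels, unlimited training, and randomized models of size $2^{cd}$. We also construct a model with 99% of the optimal payoff, for which every self-consistent replacement of that size making $o(\min\{d,\alpha^{-2}\})$ calls has at most 1% of the optimal payoff. The matching upper bound reduces the calls needed for normalized payoff error $\varepsilon$ from $O(d/\varepsilon^4)$ to at most $O(1/\varepsilon^2)$.

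## 1 Introduction

A predict-then-optimize system ordinarily calls its solver once per decision. It predicts an objective, such as asset returns or road congestion, and optimizes that objective over the feasible set. When the constraints are complicated, this call is the expensive step.

Globus-Harris et al. [GGKR24] give two methods for combining such systems. Both repeatedly remove the bias of a model on the level sets of the policy that the model itself induces. This makes the model's assessment of its own payoff trustworthy. However, each correction changes the policy, and the next correction is defined through the new policy. Evaluating the final model on a fresh context therefore means replaying the sequence, with a solver call at every stage. Their analysis allows $O(d/\alpha^2)$ stages per model for consistency error $\alpha$, and hence $O(d/\varepsilon^4)$ stages for payoff error $\varepsilon d$. They identify the solver as the practical bottleneck and ask for substantially more efficient methods with similar guarantees.

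One might hope to move this work to training time. A sufficiently patient trainer could try to distill the sequence of corrections into a model that predicts directly and calls the solver once. We show that this is impossible in general, and we find how far the number of calls can be reduced.

### 1.1 Our Results

Write

$$R(d,\alpha)=d\ln\left(1+\frac1{d\alpha^2}\right).$$

This is of order $\alpha^{-2}$ when $\alpha\ge d^{-1/2}$, and of order $d\log(2/(\alpha\sqrt d))$ otherwise. The *cost* of a model is its expected number of solver calls per decision. In our lower bounds the trainer may know the distribution and the feasible set completely, but must describe the deployed model in $2^{cd}$ bits.

- **White box ensembling.** Making a given model $\alpha$-self-consistent while losing at most $\alpha d$ in payoff costs $\Omega(R(d,\alpha))$ (Theorem 1).
- **Cheap self-consistency can destroy a model.** There are feasible sets in $\{0,\frac12,1\}^d$ and nearly optimal initial models for which retaining any fixed fraction of the payoff under $\alpha$-self-consistency costs $\Omega(\min\{d,\alpha^{-2}\})$. The same cost is needed to avoid increasing the squared error (Theorem 2).
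- **Black box ensembling.** A model whose induced policy comes within $\varepsilon d$ of a given policy costs $\Omega(R(d,\varepsilon))$, even when no consistency is required (Theorem 3).
- **A matching method.** One model of cost $O(R(d,\alpha))$ is $\alpha$-self-consistent, is $\alpha$-consistent with $k$ given policies, and comes within $\alpha d$ of the best of them. It has polynomial size and can be made deterministic (Theorem 4).

The lower bounds place exponentially many independent search problems inside one feasible set, one for each context. The constituent tells the model which problem belongs to the current context. Until the model solves that problem, every high-payoff action it can induce is correlated with its prediction error. The main difficulty is that a solver call compares the actions of all the problems at once, while the model may store arbitrary information about them. We separate the problems using the fact that deleting actions the solver never returned leaves a computation unchanged.

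### 1.2 Related Work

The methods of [GGKR24] build on multicalibration [HKRR18], decision calibration [ZKSME21], and decision-conditional unbiased prediction [NRRX25]. Li and Chen [LC26] give a counterexample to the *conditional* black box utility bound of [GGKR24]. We study the unconditional comparison (Lemma 4 of [GGKR24]), which remains valid. Sample complexity lower bounds for multicalibration [CLNR26] concern a different resource. We know of no earlier lower bound on the number of solver calls made by a trained self-consistent model.

The closest work is that of Farina and Perdomo [FP26]. They reduce online multicalibration to online learning together with an *expected variational inequality*, a primitive also studied in [NOR10, FH21, ZAT+25]. They also give a converse reduction. That converse concerns online forecasters facing adversarial outcomes, whereas our bounds hold for a fixed distribution after arbitrary preprocessing. Our upper bound follows the template of [NRRX25, FP26]. Generic solvers for the variational inequality incur a polynomial factor in $d$. We remove it by using the coordinatewise bounds that all the ensembling tests satisfy. The derandomization uses the split into heavy and light contexts discussed and refined by Noarov and Roth [NR26].

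The rates $\alpha^{-2}$ and $d\log(1/\alpha)$ are familiar from convex optimization [NY83]; see [Opt26] for recent work across all dimensions. We claim no novelty for $R$ as a rate for convex optimization. Our analysis of a single search problem adapts the string guessing argument of Braun, Guzmán and Pokutta [BGP17]. Passing from success on many instances to a bound against stored advice is an idea from [IK10, CGLQ20]. Here the instances interact through a common solver, which requires an additional argument. Pan et al. [PCSM26] study tradeoffs between memory and computation for a class of warm-start methods in parametric optimization. Our models may be arbitrary programs.

## 2 Preliminaries

We use the setting of [GGKR24], with labels normalized to $[-1,1]^d$. An *instance* consists of a distribution $\mathcal D$ on $\mathcal X\times[-1,1]^d$, a compact feasible set $\Omega\subseteq[0,1]^d$, and some constituent models or policies. A policy $\pi:\mathcal X\to\Omega$ has payoff $U(\pi)=\mathbb E[\pi(x)\cdot y]$. We write $\mathrm{OPT}$ for the largest payoff of any policy.

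A *solver* is a fixed function $\mathrm{opt}(p)\in\arg\max_{a\in\Omega}a\cdot p$. A model $h:\mathcal X\to[-1,1]^d$ induces the policy $\pi_h(x)=\mathrm{opt}(h(x))$. Models may be randomized, in which case expectations include their coins. Our upper bound holds for any measurable solver. In the lower bounds $\Omega$ is finite, and the solver returns the lexicographically largest maximizer.

### 2.1 Consistency Conditions

A *bucketing* $\mathcal T$ partitions $[0,1]$ into $1/w\ge2$ intervals of width $w$.

**Definition 1 (Consistency [GGKR24]).** A model $h$ is *$\alpha$-consistent* with a policy $\pi$ if

$$\Big|\mathbb E\big[\mathbb 1[\pi(x)_i\in\tau]\,(y-h(x))_j\big]\Big|\le\alpha\qquad\text{for all } i,j\in[d],\ \tau\in\mathcal T .$$

It is *$\alpha$-self-consistent* if it is $\alpha$-consistent with $\pi_h$.

### 2.2 The Cost of a Model

A *program* receives $x$ and outputs $h(x)$. It may toss coins, evaluate the constituents, compute without limit, and call the solver adaptively. One last call turns its prediction into an action. Its *cost* is the expected number of solver calls, including the last one.

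**Definition 2 (Hardness).** A goal is *$(S,C)$-hard* on a random instance if the following holds for every fixed family of at most $2^S$ programs. With probability at least $0.99$ over the instance, no member of the family with cost less than $C$ meets the goal.

The member may be selected after the instance is revealed. Thus hardness applies to every training procedure whose output is described in $S$ bits.

Concavity of the logarithm gives

$$R(d,\alpha)\le\alpha^{-2},\qquad R(d,\alpha)\le C^2R(d,C\alpha)\quad\text{for } C\ge1. \tag{1}$$

Every program costs at least 1, so hardness is vacuous when $C\le1$. For $\alpha\ge2^{-d}$ we also have $R(d,\alpha)\le d\ln(1+4^d)$. By decreasing the constant $c$ in Theorems 1–3, we may therefore assume in their proofs that $d$, the inverse accuracy, and the claimed rate all exceed any fixed constant.

## 3 Hiding an Objective Behind the Solver

This section develops the construction used in all three lower bounds.

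### 3.1 Making Puzzles

A puzzle hides a set of vectors that all have negative inner product with some vector $z$. The hidden vectors are indexed by words, and linear optimization reveals these words only a few letters at a time.

**Definition 3 (Puzzle).** Fix an alphabet of size $A$. A *key* $\sigma=(\sigma_1,\dots,\sigma_r)$ consists of $r$ words of length $L$. A *puzzle* of shape $(r,L,A)$, dimension $m$ and margin $\gamma>0$ consists of:

- a finite set $V_0\subset[-1,1]^m\setminus\{0\}$;
- a vector $v_{j,s}\in[-1,1]^m\setminus\{0\}$ for each $j\in[r]$ and each nonempty word $s$ of length at most $L$;
- a vector $z_\sigma\in[-1,1]^m$ for each key $\sigma$.

Let $V_\sigma=V_0\cup\{v_{j,s}: j\in[r],\ s\text{ is a nonempty prefix of }\sigma_j\}$. We require two properties.

**(P1)** For every $j$ and every word $s$ with $0\le|s|<L$, the convex hull of $V_0\cup\{v_{j,s\chi}:\chi\text{ a letter}\}$ contains $0$ and every $v_{j,s'}$ with $s'$ properly extending $s$.

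**(P2)** For every key $\sigma$ and every $v\in V_\sigma$, we have $v\cdot z_\sigma\le-\gamma m$.

Our first puzzle gives the right rate at every accuracy. Consistency sees only the bucket of an action coordinate, so we also need the *signs* of the hidden vectors to detect prediction error.

**Lemma 1 (Bisection puzzle).** For $r,L\ge1$ and even $m\ge128r$, there is a puzzle of shape $(r,L,2)$, dimension $m$ and margin $\gamma=16^{-L}/(24\sqrt r)$ with the following additional property. For $v\in\mathbb R^m$, let $\hat v$ equal $\mathrm{sgn}(v_i)$ on the first $m/2$ coordinates, where $\mathrm{sgn}(0)=0$, and $-1/(4\sqrt r)$ on the others. Then for every key $\sigma$ and every $p\in[-1,1]^m$,

$$\hat 0\cdot(p-z_\sigma)\ge0,\qquad \hat v\cdot(p-z_\sigma)\ge\gamma m\quad\text{if } v\in V_\sigma\text{ and }v\cdot p\ge0. \tag{2}$$

Our second puzzle has integer vectors. Moreover, vectors belonging to other keys have only a small positive inner product with $z_\sigma$.

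**Lemma 2 (Cyclic puzzle).** For $r\ge1$, $A\ge2$ and $m\ge64rA$, there is a puzzle of shape $(r,1,A)$, dimension $m$ and margin $\gamma=1/(8\sqrt{rA})$ such that $V_0=\emptyset$, every $v_{j,\chi}$ lies in $\{-1,0,1\}^m$, and $v_{j,\chi}\cdot z_\sigma\le\gamma m/(A-1)$ for all $j,\chi,\sigma$.

Both lemmas are proved in Appendix A.

### 3.2 Using Puzzles

Fix $\eta\in(0,1/8]$, and let

$$n=\lfloor d/4\rfloor,\qquad m=2\lfloor\eta n/2\rfloor,\qquad N=\lfloor e^{\eta^2n/4}\rfloor .$$

We take $d$ large enough that $n\ge d/5$. Fix *addresses* $u_1,\dots,u_N\in\{\pm1\}^n$ with $u_x\cdot u_{x'}\le\eta n$ for $x\ne x'$. They exist because a random pair violates this inequality with probability at most $e^{-\eta^2n/2}$.

Take a puzzle of dimension $m$ and numbers $0<\kappa\le b\le1/2$. Draw an independent uniform key $\sigma^x$ for each $x\in[N]$, and write $z_x=z_{\sigma^x}$. Padding with zeros to dimension $d$, define

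$$a(x,v)=\Big(\tfrac{\mathbf 1+u_x}2,\ \tfrac{\mathbf 1-u_x}2,\ b\mathbf 1+\kappa v,\ b\mathbf 1-\kappa v\Big),\qquad y(x)=(u_x,\,-u_x,\,z_x,\,-z_x).$$

The context $x$ is uniform on $[N]$, and its label is $y(x)$. The feasible set is the union of the disjoint *clusters*

$$\Omega_x=\{a(x,v):v\in V_{\sigma^x}\cup\{0\}\}.$$

The constituent policy and the constituent model are

$$\pi(x)=a(x,0),\qquad h_0(x)=(u_x,-u_x,0,0).$$

Neither depends on the keys, so we may give a program both.

Since $a(x',v)\cdot y(x)=u_{x'}\cdot u_x+2\kappa\,v\cdot z_x$, the action taken on context $x$ is of one of three kinds.

| Kind | Action | Payoff |
|---|---|---|
| exact | $\pi(x)$ | $n$ |
| local | in $\Omega_x\setminus\{\pi(x)\}$ | at most $n-2\kappa\gamma m$ |
| foreign | outside $\Omega_x$ | at most $2\eta n$ |

In particular $\mathrm{OPT}=U(\pi)=n$. The model $h_0$ always induces an action in $\Omega_x$, so

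$$U(\pi_{h_0})\ge n-2\kappa m,\qquad \|h_0(x)-y(x)\|_2^2\le2m. \tag{3}$$

For a prediction $p$ with third and fourth blocks $p^3,p^4$, let $\bar p=(p^3-p^4)/2$. If $\mathrm{opt}(p)=a(x',v)$, then comparison with the feasible action $a(x',0)$ gives

$$v\cdot\bar p\ge0. \tag{4}$$

We first show that one cluster hides its key.

**Lemma 3.** Let $q=\lfloor rL/(2A)\rfloor$ and $\delta_0=e^{-rL/(8A)}$. Suppose an algorithm starts with no information about $\sigma^x$ and makes at most $q$ queries to the lexicographic solver for $\Omega_x$. Then it receives the answer $\pi(x)$ with probability at most $\delta_0$.

The proof is in Appendix A. The next lemma is the main step. It shows that the difficulty survives both the interaction between clusters and exponentially many bits of preprocessing.

**Lemma 4.** Fix $\eta$ and $A$. There is $c>0$ such that, for all large $d$ and every puzzle with $8A\ln(8/\eta)\le rL\le d^2$, the goal of taking the exact action with probability greater than $3\eta$ is $\big(2^{cd},\ \eta rL/(4A)\big)$-hard.

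*Proof.* With $q$ and $\delta_0$ as in Lemma 3, we have $\delta_0\le\eta/8$ and $1\le rL/(4A)\le q\le d^2$. Let $J=\lfloor\eta^2N/(16q)\rfloor$.

Fix one program. Run it on every context with independent coins, stopping each run after $q$ calls. Say that $x$ *wins* if its run finishes with the exact action. Draw an arc $x\to x'$, for $x'\ne x$, if the run on $x$ receives an answer in $\Omega_{x'}$. Call an ordered tuple of $J$ distinct contexts *good* if all its members win and no arc joins two of them.

We first bound the probability that a fixed tuple $I$ is good. For $x\in I$, consider the modified run with the same coins and with feasible set

$$\Omega_x\cup\bigcup_{x'\notin I}\Omega_{x'}.$$

If $I$ is good, none of the deleted actions was returned in the original run on $x$. Each answer is the maximum under a total order determined by the query, so by induction the original and modified runs coincide.

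Now condition on the keys outside $I$. The modified run on $x$ depends only on $\sigma^x$ and its own coins, so the $J$ modified runs are independent. Each solver call in such a run can be simulated by one query to $\Omega_x$, followed by comparison with the known clusters. A win requires one of these queries to return $\pi(x)$. By Lemma 3, $\Pr[I\text{ is good}]\le\delta_0^J$. The expected number of good tuples is therefore at most $(\delta_0N)^J$.

Next suppose that at least $\eta N$ contexts win. There are at most $qN$ arcs, so at least $\eta N/2$ winners have in-degree at most $2q/\eta$. Choose a tuple from these winners one member at a time. Each choice excludes at most $1+q+2q/\eta\le4q/\eta$ contexts, so at least $\eta N/4$ options remain at each of the $J$ steps. Hence there are at least $(\eta N/4)^J$ good tuples. Markov's inequality gives

$$\Pr_{\text{keys, coins}}[\text{at least }\eta N\text{ contexts win}]\le(4\delta_0/\eta)^J\le2^{-J}.$$

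Call the keys *favorable* if, given them, the expected fraction of winners is at least $2\eta$. Given favorable keys, at least $\eta N$ contexts win with probability at least $\eta$. Thus the keys are favorable with probability at most $2^{-J}/\eta$.

For small $c$ and large $d$ we have $J\ge2^{cd}+\log_2(100/\eta)$. By a union bound, with probability at least $0.99$ the keys are favorable for no program in the family. Finally, a program of cost less than $\eta q$ makes more than $q$ calls with probability at most $\eta$. Its action is then exact with probability at most $3\eta$. ∎

We record the parameters for the bisection puzzle. Let $\eta=1/8$, and let $\beta\ge2^{-d}$ be below a small absolute constant. Set

$$r=\min\big\{\lfloor m/128\rfloor,\ \lfloor(384\beta)^{-2}\rfloor\big\},\qquad L=\Big\lfloor\log_{16}\frac1{24\beta\sqrt r}\Big\rfloor .$$

Then $1\le L\le d$, and for an absolute constant $c_1>0$,

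$$\gamma\ge\beta,\qquad c_1R(d,\beta)\le rL\le d^2. \tag{5}$$

Only the lower bound on $rL$ needs comment. If the second term defines $r$, it follows from (1). Otherwise $r=\Omega(d)$ and $1/(d\beta^2)\le1/(r\beta^2)\le576\cdot256^{L+1}$, so $R(d,\beta)=O(dL)=O(rL)$.

## 4 White Box Lower Bounds

**Interaction Model.** The trainer receives a model $h_0$ and must return a self-consistent model of comparable quality. This is white box ensembling with one constituent. Some quality requirement is necessary, because the constant model $\mathbb E[y]$ is always self-consistent.

### 4.1 Preserving the Payoff

**Theorem 1.** There is an absolute constant $c>0$ with the following property. For every $d$, every $\alpha\in[2^{-d},1]$ and every bucketing, there is a random instance with a constituent model $h_0$ on which the goal

$$h\text{ is }\alpha\text{-self-consistent}\quad\text{and}\quad U(\pi_h)\ge U(\pi_{h_0})-\alpha d$$

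is $(2^{cd},\,cR(d,\alpha))$-hard.

*Proof.* Use the bisection puzzle with $\eta=1/8$ and $\beta=100\alpha$, and take $b=w$ and $\kappa=\min\{\alpha,w/2\}$. By Lemma 4, (1) and (5), it suffices to show that a model meeting the goal is exact with probability greater than $3/8$. Suppose it is not. Write $p=h(x)$ and $\pi_h(x)=a(x',v)$.

Let $\tau$ be the second bucket, whose left endpoint is $b$. Whichever bucket contains that endpoint,

$$\mathrm{sgn}(v_i)=\mathbb 1[b+\kappa v_i\in\tau]-\mathbb 1[b-\kappa v_i\in\tau]. \tag{6}$$

Both indicators are level sets of $\pi_h$, and $(\bar p-z_x)_i$ is half the difference of two coordinates of $p-y$. Self-consistency therefore gives

$$\big|\mathbb E[\mathrm{sgn}(v_i)(\bar p-z_x)_i]\big|\le2\alpha. \tag{7}$$

The first action coordinate occupies at most two buckets. Summing over them also gives $|\mathbb E[(\bar p-z_x)_i]|\le2\alpha$. Hence

$$\mathbb E[\hat v\cdot(\bar p-z_x)]\le2\alpha m.$$

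Let $f$ be the probability of a foreign action. By (3) and the payoff requirement,

$$n-\tfrac34nf\ \ge\ U(\pi_h)\ \ge\ n-2\kappa m-\alpha d\ \ge\ n-2\alpha d .$$

Thus $f\le14\alpha$, and the action is local with probability at least $5/8-14\alpha\ge1/2$.

By (2) and (4), the quantity $\hat v\cdot(\bar p-z_x)$ is at least $\gamma m$ on local actions and at least $0$ on exact actions. It is always at least $-2m$. Therefore

$$2\alpha m\ge\tfrac12\gamma m-28\alpha m .$$

This gives $\gamma\le60\alpha$, contradicting $\gamma\ge100\alpha$. ∎

### 4.2 Preserving Any Fraction of the Payoff

Theorem 1 asks that almost all the payoff be kept, and its actions lie close to a bucket boundary. The next theorem removes both features. Its rate still matches $R(d,\alpha)$ whenever $\alpha\ge d^{-1/2}$.

**Theorem 2.** For every $\eta\in(0,1/10]$ there is $c>0$ with the following property. For every $d$, every $\alpha\in(0,1]$ and every bucketing, there is a random instance with $\Omega\subseteq\{0,\frac12,1\}^d$ and a constituent model satisfying

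$$U(\pi_{h_0})\ge(1-\eta)\,\mathrm{OPT},\qquad\mathbb E\|h_0(x)-y\|_2^2\le\eta d,$$

on which the following goal is $(2^{cd},\,c\min\{d,\alpha^{-2}\})$-hard: the model $h$ is $\alpha$-self-consistent, and

$$U(\pi_h)>7\eta\,\mathrm{OPT}\qquad\text{or}\qquad\mathbb E\|h(x)-y\|_2^2<d/100 .$$

*Proof.* When the hardness claim is vacuous, any instance with $y=h_0(x)$ and $\mathrm{OPT}\ge0$ will do. Otherwise use the cyclic puzzle with $b=\kappa=1/2$ and

$$A=\lceil1/\eta\rceil+1,\qquad r=\Big\lfloor\min\Big\{\frac m{64A},\ \frac{\eta^2}{256A\alpha^2}\Big\}\Big\rfloor .$$

Then $\gamma\ge2\alpha/\eta$ and $r=\Omega_\eta(\min\{d,\alpha^{-2}\})$. The claims about $h_0$ follow from (3). By Lemma 4, it suffices to show that both inequalities in the goal fail for every $\alpha$-self-consistent model that is exact with probability at most $3\eta$.

Again write $p=h(x)$ and $a=\pi_h(x)=a(x',v)$. Now $v_i=\mathrm{sgn}(v_i)$, and (6) holds with $\tau$ the bucket containing 1. Hence (7) holds. Let $P$ be the probability of a local action. By (7), (4) and Lemma 2,

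$$2\alpha m\ \ge\ \mathbb E[v\cdot(\bar p-z_x)]\ \ge\ -\mathbb E[v\cdot z_x]\ \ge\ \gamma m\,(P-\eta).$$

Thus $P\le2\eta$, and the action is foreign with probability at least $1-5\eta\ge1/2$. The payoff is at most $5\eta n+2\eta n=7\eta\,\mathrm{OPT}$.

When $a$ is foreign, its optimality for $p$ gives

$$(a-\pi(x))\cdot(p-y)\ \ge\ (\pi(x)-a)\cdot y\ \ge\ 0.8n .$$

Since $\|a-\pi(x)\|_2^2\le d$, the Cauchy–Schwarz inequality yields $\mathbb E\|p-y\|_2^2\ge0.32n^2/d\ge d/100$. ∎

The white box method of [GGKR24] achieves self-consistency without increasing squared error. Taking $\eta<1/100$ shows that this guarantee alone requires cost $\Omega(\min\{d,\alpha^{-2}\})$. Taking $\eta=1/700$ gives the example in the abstract.

## 5 Black Box Lower Bound

**Interaction Model.** The trainer receives a policy $\pi$ and must return a predictive model whose induced policy is nearly as good. The model may evaluate $\pi(x)$ for free. No consistency condition is imposed.

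**Theorem 3.** There is an absolute constant $c>0$ such that, for every $d$ and every $\varepsilon\in[2^{-d},1]$, there is a random instance with a constituent policy $\pi$ on which the goal

$$U(\pi_h)\ge U(\pi)-\varepsilon d$$

is $(2^{cd},\,cR(d,\varepsilon))$-hard.

*Proof.* Use the bisection puzzle with $\eta=1/8$, $\beta=100\varepsilon$ and $b=\kappa=1/2$. For large $d$ we have $m\ge d/50$. Every action that is not exact loses at least $\gamma m\ge2\varepsilon d$ relative to $\pi(x)$. A model meeting the goal must therefore be exact with probability at least $1/2>3\eta$. Apply Lemma 4, (1) and (5). ∎

In this instance the model is handed the optimal action on every context. Its entire cost goes into finding an objective for which the solver returns that action.

## 6 An Optimal Ensembling Method

We now match these bounds. The trainer receives policies $\pi_1,\dots,\pi_k$ and, optionally, models $h_1,\dots,h_k$. If the policies must themselves be computed as $\pi_l=\pi_{h_l}$, their evaluation adds $k$ solver calls.

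### 6.1 Making One Prediction

A *test* is a function $g(x,p,a)\in\mathbb R^d$. The *bias* of $h$ on $g$ is

$$\mathbb E\big[g(x,h(x),\pi_h(x))\cdot(y-h(x))\big].$$

Let $\mathcal G$ consist of the following tests, for all $i,j\in[d]$, $\tau\in\mathcal T$ and $l\in[k]$:

$$\pm\mathbb 1[a_i\in\tau]e_j,\qquad\pm\mathbb 1[\pi_l(x)_i\in\tau]e_j,\qquad\pm\frac ad,\qquad\frac{\pi_l(x)-a}d,\qquad\frac{h_l(x)-p}{2d}.$$

Each test has a known *envelope*: a probability vector $\omega$ with $|g_j|\le\omega_j$ for all arguments. The envelope is $e_j$ for the first two kinds and uniform for the others. A mixture of tests has the corresponding mixture as an envelope. This property is what removes the factor of $d$.

**Lemma 5.** Let $\omega$ be a known probability vector with positive entries, and let $\beta>0$. Let $G:[-1,1]^d\to\mathbb R^d$ be any function with $|G(p)_j|\le\omega_j$ for all $p$ and $j$. Using at most $\lceil10R(d,\beta)\rceil$ evaluations of $G$, a deterministic procedure finds a distribution $\lambda$ on the evaluated points such that

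$$\mathbb E_{p\sim\lambda}[G(p)\cdot(y-p)]\le\beta\qquad\text{for all }y\in[-1,1]^d.$$

The proof, in Appendix A, uses the center of gravity method for a Gaussian measure adapted to $\omega$.

### 6.2 Ensembling Policies

> **Algorithm 1** (tolerance $\alpha$, failure probability $\delta$)
>
> Set $\beta=\alpha/4$. Let $T$ be the least power of two with $T\ge8\ln(|\mathcal G|/\delta)/\beta^2$.
>
> For $t=1,\dots,T$:
>
> 1. Let $\mu_t$ be the distribution on $\mathcal G$ with $\mu_t(g)\propto\exp\big(\frac\beta4\sum_{s<t}\tilde\Delta_s(g)\big)$.
> 2. For any context $x$, define $\lambda_t(x)$ by applying Lemma 5 to $G(p)=\sum_g\mu_t(g)\,g(x,p,\mathrm{opt}(p))$.
> 3. Draw $(x_t,y_t)\sim\mathcal D$. For each $g$, let $\Delta_t(g)=\mathbb E_{p\sim\lambda_t(x_t)}[g(x_t,p,\mathrm{opt}(p))\cdot(y_t-p)]$.
> 4. Round $\Delta_t(g)$ toward zero to a multiple $\tilde\Delta_t(g)$ of $\beta/2$, and store it.
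>
> **Output** the model that, on context $x$, draws $t$ uniformly from $[T]$ and predicts $p\sim\lambda_t(x)$.

The output model recovers $\mu_t$ from the stored numbers, so it does not replay the solver calls of earlier rounds.

### 6.3 Utility Guarantees

**Theorem 4.** Let $\alpha\in(0,1]$ and $\delta\in(0,1)$. Algorithm 1 uses $O(\alpha^{-2}\log(dk/(w\delta)))$ samples. Its output $h$ is described by $\mathrm{poly}(d,k,1/w,1/\alpha,\log(1/\delta))$ bits and makes at most $\lceil160R(d,\alpha)\rceil+1$ solver calls on every context. With probability at least $1-\delta$:

1. $h$ is $\alpha$-self-consistent and $\alpha$-consistent with every $\pi_l$;
2. $\big|U(\pi_h)-\mathbb E[\pi_h(x)\cdot h(x)]\big|\le\alpha d$;
3. $U(\pi_h)\ge\max_lU(\pi_l)-\alpha d$;
4. if models are given, $\mathbb E\|h(x)-y\|_2^2\le\min_l\mathbb E\|h_l(x)-y\|_2^2+4\alpha d$.

If contexts are $B$-bit strings, there is also a deterministic model satisfying 1–4, with cost $O(R(d,\alpha))$ and $\mathrm{poly}(B,d,k,1/w,1/\alpha)$ bits.

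The proof is in Appendix A. For large $d$, these models fit within the size allowance of Theorems 1–3 whenever $1/\alpha$ and $1/w$ are at most $2^{c'd}$, for a small constant $c'>0$. Throughout that range, Theorems 1 and 3 are tight up to constant factors.

## 7 Discussion of Limitations

We count only solver calls. Lemma 5 computes centroids exactly, and we make no claim about its practical running time.

The hard feasible sets are exponentially large and have no short description. Our bounds therefore constrain methods that work for arbitrary constraints through a solver, as those of [GGKR24] do. Particular feasible sets can be easier. For example, if $\Omega\subseteq\{0,1\}^d$, then the model $2\pi(x)-\mathbf 1$ induces $\pi$ at cost 1, although it need not be self-consistent.

Some limit on model size is necessary, since a table of all the labels solves our instances at cost 1. Finally, Theorem 3 concerns producing a predictive model. A decision maker who wants only the actions of $\pi$ can follow $\pi$ directly.

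## A Proofs

Both puzzles use a standard embedding in the style of Kashin [Kas77]. It keeps labels in the cube without losing a logarithmic factor.

**Lemma 6.** If $m'\ge64r'$, there is a matrix $H\in\{\pm1\}^{m'\times r'}$ such that, for every $\theta\in[-1,1]^{r'}$, some $z\in[-1,1]^{m'}$ satisfies $H^\top z=\frac{m'}{4\sqrt{r'}}\,\theta$.

*Proof.* Let the rows $\xi_i$ be independent uniform sign vectors. For a unit vector $v$ we have $\mathbb E(\xi_i\cdot v)^2=1$ and $\mathbb E(\xi_i\cdot v)^4\le3$, so Hölder's inequality gives $\mathbb E|\xi_i\cdot v|\ge1/\sqrt3$. By symmetrization and the contraction inequality, with independent signs $\epsilon_i$,

$$\mathbb E\sup_{\|v\|_2=1}\Big(\mathbb E|\xi_1\cdot v|-\frac{\|Hv\|_1}{m'}\Big)\le\frac2{m'}\,\mathbb E\Big\|\sum_i\epsilon_i\xi_i\Big\|_2\le2\sqrt{r'/m'}\le\frac14 .$$

Thus some $H$ has $\|Hv\|_1\ge(m'/4)\|v\|_2$ for all $v$. The left side is the support function of the convex set $H^\top[-1,1]^{m'}$. That set therefore contains the Euclidean ball of radius $m'/4$. ∎

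**Proof of Lemma 1.** Take $H$ from Lemma 6 with $m'=m/2$ and $r'=r$, and write $H_j$ for its columns. Let $\Gamma=m/(8\sqrt r)$. For $p=(p',p'')\in\mathbb R^{m/2}\times\mathbb R^{m/2}$, define

$$\phi_j(p)=H_j\cdot p'/\Gamma,\qquad\psi(p)=\tfrac2m\,\mathbf 1\cdot p''.$$

We identify vectors with linear functionals, so that $\Gamma(\lambda\phi_j+\nu\psi)$ is the vector $\big(\lambda H_j,\ \frac\nu{4\sqrt r}\mathbf 1\big)$.

The alphabet is $\{\pm1\}$. For a word $s$, let $\theta(s)=\sum_{i\le|s|}s_i4^{-i}\in[-\frac13,\frac13]$. Put $V_0=\{\Gamma(\pm\phi_j-\psi):j\in[r]\}$. For a word $s$ of length $\ell-1<L$ and a letter $\chi$, put

$$v_{j,s\chi}=4^{-\ell}\,\Gamma\Big[\chi\big(\theta(s)\psi-\phi_j\big)+\tfrac134^{-\ell}\psi\Big].$$

Every one of these vectors has the form

$$\rho\,\Gamma(\lambda\phi_j+\nu\psi),\qquad0<\rho\le1,\quad\lambda=\pm1,\quad|\nu|\le1. \tag{8}$$

It is therefore nonzero and lies in the cube. By Lemma 6, choose $z_\sigma=(z',\mathbf 1)$ in the cube with $\phi_j(z_\sigma)=\theta(\sigma_j)$ for every $j$. Note that $\psi(z_\sigma)=1$.

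*Property (P2).* Vectors of $V_0$ have value at most $-2\Gamma/3$ at $z_\sigma$. If $s\chi$ is a prefix of $\sigma_j$ of length $\ell$, then $\chi(\theta(s)-\theta(\sigma_j))\le-\frac234^{-\ell}$. Hence

$$v_{j,s\chi}\cdot z_\sigma\le-\tfrac13\Gamma16^{-\ell}\le-\gamma m .$$

*Property (P1).* Fix $j$ and a word $s$ of length $\ell-1<L$. By separation, it suffices to show the following for every $p\in\mathbb R^m$: some vector of $V_0\cup\{v_{j,s\chi}\}_\chi$ has a value at $p$ that is nonnegative and at least that of every $v_{j,s'}$ with $s'$ properly extending $s$. Abbreviate $\phi=\phi_j(p)$ and $\psi=\psi(p)$.

If $\psi<0$, a vector of $V_0$ has value $\Gamma(|\phi|+|\psi|)$. This suffices by (8).

If $\psi\ge0$, let $D=|\theta(s)\psi-\phi|$. The better of the two vectors $v_{j,s\chi}$ has value

$$4^{-\ell}\Gamma\big(D+\tfrac134^{-\ell}\psi\big)\ge0 .$$

An extension of length $\ell'>\ell$ has value at most

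$$4^{-\ell'}\Gamma\Big(D+\Big(\sum_{i=\ell}^{\ell'-1}4^{-i}+\tfrac134^{-\ell'}\Big)\psi\Big)\le4^{-\ell-1}\Gamma\big(D+\tfrac434^{-\ell}\psi\big),$$

which is no larger.

*Property (2).* For $p$ in the cube, $\hat0\cdot(p-z_\sigma)=\Gamma(1-\psi(p))\ge0$. For $v\in V_\sigma$ written as in (8),

$$\begin{aligned}\hat v\cdot(p-z_\sigma)&=\Gamma\big[\lambda\phi_j(p-z_\sigma)+1-\psi(p)\big]\\&\ge\Gamma\big[\lambda\phi_j(p-z_\sigma)+\nu(\psi(p)-1)\big]=\frac{v\cdot(p-z_\sigma)}\rho .\end{aligned}$$

If $v\cdot p\ge0$, then (P2) shows that this is at least $\gamma m$. ∎

**Proof of Lemma 2.** Use the alphabet $\mathbb Z_A$. Take $H$ from Lemma 6 with $m'=m$ and $r'=rA$, and index its columns by $(j,\chi)$. Put

$$v_{j,\chi}=\tfrac12(H_{j,\chi}-H_{j,\chi-1})\in\{-1,0,1\}^m.$$

For each $j$ these vectors sum to zero, which gives (P1).

For a key $\sigma$, apply Lemma 6 to $\theta_{j,\chi}=((\chi-\sigma_j)\bmod A)/(A-1)$ to obtain $z_\sigma$. Then

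$$v_{j,\chi}\cdot z_\sigma=\gamma m\,(\theta_{j,\chi}-\theta_{j,\chi-1}).$$

This equals $-\gamma m$ if $\chi=\sigma_j$, and $\gamma m/(A-1)$ otherwise. This proves (P2) and the stated upper bound, and also shows that the vectors are nonzero. ∎

**Proof of Lemma 3.** A query $p$ totally orders the vectors $v\in\mathbb R^m$: first by $a(x,v)\cdot p$, and then lexicographically by $a(x,v)$. Since $a(x,\cdot)$ is affine and injective, the maximum of a finite set in this order is also the maximum of its convex hull. The solver returns $a(x,v)$ for the maximum $v$ of $V_\sigma\cup\{0\}$, where $\sigma=\sigma^x$.

We simulate the solver while revealing $\sigma$ one letter at a time. Let $s_j$ be the revealed prefix of $\sigma_j$, and define

$$K=\{0\}\cup V_0\cup\{v_{j,s}:s\text{ a nonempty prefix of }s_j\},\qquad F=\{v_{j,s_j\chi}:|s_j|<L,\ \chi\text{ a letter}\}.$$

By (P1), $K\subseteq V_\sigma\cup\{0\}\subseteq\mathrm{conv}(K\cup F)$. To answer a query, find the maximum $v$ of $K\cup F$.

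- If $v\in K$, it gives the correct answer.
- Otherwise $v=v_{j,s_j\chi}$ for some $j$ and $\chi$. *Guess* that the next letter of $\sigma_j$ is $\chi$, and reveal that letter. If the guess is right, then $v\in V_\sigma$ and it gives the correct answer. If the guess is wrong, update $K$ and $F$ and repeat.

Each query produces at most one right guess.

If some letter is still hidden, then (P1) places $0$ in the convex hull of the nonzero members of $K\cup F$. One of them then strictly exceeds $0$ in the order. So the answer $\pi(x)=a(x,0)$ can occur only after all $rL$ letters have been revealed. Receiving it within $q$ queries therefore implies that at most $q$ of the $rL$ guesses were right.

When the algorithm stops, guess any remaining letters arbitrarily. Conditional on the past, each guess is right with probability $1/A$. The number of right guesses is thus binomial with mean $rL/A\ge2q$. By the Chernoff bound, it is at most $q$ with probability at most $e^{-rL/(8A)}$. ∎

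**Proof of Lemma 5.** We use two published facts.

- For a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$ [LV07].
- For centered jointly Gaussian variables, $\Pr[|Z_t|\le\beta\text{ for all }t]\ge\prod_t\Pr[|Z_t|\le\beta]$ [Sid67].

Let $\mathcal N_s$ be the centered Gaussian measure with independent coordinates of variances $s/\omega_j$. Set

$$s_0=\beta^2/4,\qquad s_1=s_0+1/d,\qquad Q=\lceil10R(d,\beta)\rceil,\qquad K_0=\mathbb R^d .$$

For $t=1,\dots,Q$, let $c_t$ be the centroid of $\mathcal N_{s_1}$ restricted to $K_{t-1}$. Let $p_t$ be $c_t$ clipped coordinatewise to the cube. Obtain $g_t$ from $G(p_t)$ by zeroing every coordinate $j$ with $G(p_t)_j(c_t-p_t)_j>0$. This is a coordinatewise form of a familiar constraint reduction [CO18]. For every $y$ in the cube,

$$g_t\cdot(y-c_t)\ge G(p_t)\cdot(y-p_t). \tag{9}$$

Indeed, a retained coordinate contributes at least as much on the left as on the right. A zeroed coordinate has $(p_t)_j=\mathrm{sgn}\,G(p_t)_j$, so it contributes at most $0$ on the right.

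If $g_t=0$, return the point mass at $p_t$, which suffices by (9). Otherwise set

$$K_t=K_{t-1}\cap\{y:g_t\cdot(y-c_t)\ge0\}.$$

Each cut retains between $1/e$ and $1-1/e$ of the measure, so $\mathcal N_{s_1}(K_Q)\le(1-1/e)^Q$. After $Q$ steps, return a distribution $\lambda$ on $p_1,\dots,p_Q$ minimizing $\max_y\mathbb E_{p\sim\lambda}[G(p)\cdot(y-p)]$, where $y$ ranges over the cube.

Suppose this minimum exceeds $\beta$. By the minimax theorem, some $y$ in the cube has $G(p_t)\cdot(y-p_t)>\beta$ for all $t$. By (9), $K_Q$ contains $y+P$, where

$$P=\{z:|g_t\cdot z|\le\beta\text{ for all }t\}.$$

We bound the measure of $y+P$ from below in three steps.

1. Under $\mathcal N_{s_0}$, the variance of $g_t\cdot z$ is $s_0\sum_jg_{t,j}^2/\omega_j\le\beta^2/4$. Hence $\mathcal N_{s_0}(P)\ge0.95^Q$.
2. Comparing densities gives $\mathcal N_{s_1}(P)\ge(s_0/s_1)^{d/2}\mathcal N_{s_0}(P)$.
3. Since $P=-P$, pairing $z$ with $-z$ and using $\cosh\ge1$ gives

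$$\mathcal N_{s_1}(y+P)\ge e^{-\sum_j\omega_jy_j^2/(2s_1)}\mathcal N_{s_1}(P)\ge e^{-1/(2s_1)}\mathcal N_{s_1}(P).$$

Also $1/(2s_1)=\frac d2(1-s_0/s_1)\le\frac d2\ln(s_1/s_0)$. Combining these estimates gives $(1-1/e)^Q\ge0.95^Q(s_0/s_1)^d$. Therefore

$$0.4\,Q<Q\ln\frac{0.95}{1-1/e}\le d\ln\Big(1+\frac4{d\beta^2}\Big)\le4R(d,\beta),$$

contradicting the choice of $Q$. ∎

**Proof of Theorem 4.** Each $\mu_t$ has full support, so the mixed envelope is positive and Lemma 5 applies. An evaluation of $G$ takes one solver call. The cost bound follows from $R(d,\alpha/4)\le16R(d,\alpha)$. The model is determined by the $T|\mathcal G|$ stored multiples of $\beta/2$, all in $[-2,2]$, and $|\mathcal G|=O(kd^2/w)$. This gives the size and sample bounds.

Lemma 5 gives $\sum_g\mu_t(g)\Delta_t(g)\le\beta$ in every round. Exponential weights with learning rate $\zeta$ and gains in $[-2,2]$ has regret at most $\ln|\mathcal G|/\zeta+2\zeta T$ [CBL06, Theorem 2.2]. With $\zeta=\beta/4$, this is at most $\beta T$. Rounding changes each gain by at most $\beta/2$. Hence

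$$\frac1T\sum_t\Delta_t(g)\le3\beta\qquad\text{for every }g\in\mathcal G .$$

Conditional on the earlier samples, the mean of $\Delta_t(g)$ is the bias of the model $x\mapsto\lambda_t(x)$ on $g$. The bias of $h$ is the average of these means. By the Azuma–Hoeffding inequality and a union bound, all biases of $h$ are at most $4\beta=\alpha$, except with probability $|\mathcal G|e^{-T\beta^2/8}\le\delta$.

Claims 1 and 2 are the bias bounds for the first three kinds of test. With $p=h(x)$ and $a=\mathrm{opt}(p)$, claims 3 and 4 follow from the last two kinds and the pointwise inequalities

$$(\pi_l(x)-a)\cdot y\le(\pi_l(x)-a)\cdot(y-p),$$

$$\|y-p\|_2^2-\|y-h_l(x)\|_2^2\le2(h_l(x)-p)\cdot(y-p).$$

For the deterministic model, it again suffices to bound every bias by $\alpha$. Call a context *heavy* if its probability is at least $\rho=\alpha^2/(72|\mathcal G|)$, and *light* otherwise. For each of the at most $1/\rho$ heavy contexts, store and predict a point of the cube within $\alpha/3$ of $\mathbb E[y\mid x]$ in every coordinate. On light contexts, if they have positive probability, use a successful output of Algorithm 1 with tolerance $\alpha/3$ and $\delta=1/2$, trained on $\mathcal D$ conditioned on being light. Every test has $\ell_1$ norm at most 1, so every bias of the combined model is at most $\alpha/3$.

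On a light context, the model selects $t\in[T]$ and then one of at most $Q'=O(R(d,\alpha))$ points. With $\log_2T+\lceil\log_2(12Q'/\alpha)\rceil$ random bits, it can do so to within total variation distance $\alpha/12$. This changes each bias by at most $\alpha/3$.

Generate these bits by a pairwise independent hash function of $x$, which has a description of polynomial length. Over the choice of hash function, each bias has mean at most $2\alpha/3$ and variance at most

$$4\sum_{x\text{ light}}\Pr[x]^2\le4\rho .$$

By Chebyshev's inequality and a union bound, some bias exceeds $\alpha$ with probability at most $36\rho|\mathcal G|/\alpha^2=1/2$. Fixing a hash function for which no bias exceeds $\alpha$ gives the deterministic model. ∎
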